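# Uniqueness of Fréchet Means of Persistence Diagrams with Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistence diagrams can have several Fréchet means, which obstructs statistical inference. Cao and Monod proved uniqueness for finitely many diagrams that admit a flat grouping: the points form disjoint, well-separated clusters, and none lies near the diagonal. We extend their theorem to probability distributions whose clusters overlap and whose diagrams carry arbitrary noise near the diagonal. Under a condition that we call near flatness, all Fréchet means agree above a fixed height, and the mean is unique when the near-diagonal noise is absent. A variance inequality holds with a constant independent of the number of points. The result covers truncated Gaussian perturbations whose standard deviation is a constant fraction of the distance between features, which is the optimal order. We also determine the risk of the empirical mean at every sample size, up to an exponentially small correction. Finally, we give a uniqueness condition for finite sets in which features are missing from some diagrams.

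**Keywords:** Fréchet means; Peierls argument; persistent homology; variance inequality.

## 1 Introduction

Persistent homology records the shape of a dataset in a *persistence diagram*, and the Fréchet mean is the natural way to average such diagrams into another diagram. Averaging requires deciding which points correspond, and competing correspondences can produce several means. A population mean is therefore a well-defined target of inference only under additional conditions. This paper gives conditions that remain valid when optimal matchings routinely confuse one feature with another.

**Related Work.** Existence of Fréchet means was studied by Mileyko et al. (2011) and Turner et al. (2014). Turner (2013) showed that almost every finite tuple of finite diagrams has a unique mean, but this does not decide uniqueness for a given population. Cao and Monod (2022) introduced flat groupings and proved that they yield a unique mean. They also bounded the mean squared error from $B$ samples by $\sigma^2/B$, where $\sigma^2$ is the variance.

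For quotients of Euclidean space by a finite group, Mixon et al. (2026) certify means of finite datasets by pairwise alignment and by a semidefinite program. They prove that the latter succeeds beyond alignment for Gaussian data modulo sign. In nonnegative curvature, Le Gouic et al. (2022) obtain parametric rates when geodesics from the mean extend uniformly. This fails once a diagram in the support is joined to the mean by two geodesics. The uniqueness and stability theorems for Wasserstein barycenters of Agueh and Carlier (2011) and Carlier et al. (2022) require some of the averaged measures to have densities, whereas diagrams are atomic. Huckemann and Lytchak (2026) show that nonuniqueness is dense on noncontractible finite-dimensional Alexandrov spaces, and they ask which families of distributions guarantee uniqueness.

Our proofs use several known ideas. Writing a variance through pairwise distances is the method of Cao and Monod (2022). Counting connected defects goes back to Peierls (1936), and Kunisky and Niles-Weed (2021) count augmenting cycles in geometric matching. Controlling near-ties to obtain fast rates is the role of margin conditions, as in Levrard (2015).

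**Contributions.**

- We define *nearly flat* groupings of random diagrams, which include all flat groupings. For these we describe every Fréchet mean and prove a variance inequality (Theorem 8). Neither the threshold on the tails nor the constant in the inequality depends on the number $K$ of clusters.
- We show that the persistent part of the empirical mean has risk $\sigma^2/B$ for every $B$, up to an exponentially small correction (Theorem 9).
- We treat truncated Gaussian perturbations of $K$ features at mutual distance at least $\lambda$, in a fixed window away from the diagonal. Uniqueness holds for standard deviations up to $c\lambda$ (Corollary 10), and this order is optimal (Example 11). For a grid of features, flatness of the true labeling requires standard deviation $O(\lambda/\sqrt{\log K})$, even for two sampled diagrams.
- For finite sets, we weaken flatness to allow features that are missing from some diagrams (Theorem 13).

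Section 2 fixes notation. Uniqueness is proved in Section 3 and convergence in Section 4. Section 5 treats the Gaussian model, Section 6 treats missing features, and Section 7 lists what remains open.

## 2 Background: Persistence Diagrams, Groupings, and Flatness

Let $\Omega\subset\mathbb R^2$ be the open half-plane above the diagonal. The *height* $h(x)$ is the signed distance from $x$ to the diagonal, positive on $\Omega$. We write $\mathcal S_2$ for the set of locally finite multisets $D$ in $\Omega$ with $\sum_{x\in D}h(x)^2<\infty$. Unions are taken with multiplicity.

A partial matching between two diagrams costs $\|x-y\|^2$ for each matched pair and $h(x)^2$ for each unmatched point. The infimal cost is the squared 2-Wasserstein distance $\mathrm W_2^2$. A vector in $\Omega^K$ is also regarded as a diagram, and $\|\cdot\|$ is always the Euclidean norm.

The *Fréchet function* of a random diagram $D$ is $F_D(Z)=\mathbb E\,\mathrm W_2^2(D,Z)$. Its minimizers over $\mathcal S_2$ are the *Fréchet means* of $D$. A finite list $D_1,\dots,D_L$ is given the uniform distribution.

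A *grouping* $G$ of finite diagrams $D_1,\dots,D_L$ partitions their points into *rows*, each containing at most one point from each diagram (Munch et al., 2015). A row with fewer than $L$ points is completed by copies of the diagonal. The mean of a row is the point minimizing the average squared distance to its $L$ entries. These points form the diagram $\mathrm{mean}(G)$, and the sum of the minimal values is $\mathbb V(G)$.

Fréchet means of $D_1,\dots,D_L$ exist. Each equals $\mathrm{mean}(G)$ for a grouping $G$ minimizing $\mathbb V$, and $\min\mathbb V$ is the minimum of the Fréchet function (Turner et al., 2014, Theorem 3.3).

**Definition 1** (Cao and Monod, 2022). A grouping is *flat* if, for some $\lambda>0$, every row has $L$ points and diameter less than $\lambda$, distinct rows are more than $\lambda$ apart, and all heights exceed $\lambda$.

**Theorem 2** (Cao and Monod, 2022). *If $G$ is flat, then $\mathrm{mean}(G)$ is the unique Fréchet mean. The mean $\bar D$ of $B$ independent samples satisfies $\mathbb E\,\mathrm W_2^2(\bar D,\mathrm{mean}(G))\le\mathbb V(G)/B$.*

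## 3 Nearly Flat Groupings and their Fréchet Means

We keep separated clusters only as *cores*. A point may leave its core and travel through the others.

**Definition 3.** Let $0<\gamma\le1$, $0<\lambda\le H$, $M\ge2$ and $\beta>0$. Let $D=X\cup N$, where $X=(X_1,\dots,X_K)$ is a random vector in $\Omega^K$ and $N$ is a random diagram with finite Fréchet function. We call $X$ a *nearly flat grouping* of $D$ if there are nonempty compact sets $C_1,\dots,C_K$ with the following properties, where $e_i=\operatorname{dist}(X_i,C_i)$.

(i) $\operatorname{diam}C_i\le(1-\gamma)\lambda$, $\operatorname{dist}(C_i,C_k)\ge\lambda$ for $i\ne k$, and $h\ge H$ on each $C_i$.

(ii) For every nonempty $S\subseteq\{1,\dots,K\}$, the law of $(X_i)_{i\in S}$, restricted to the complement of $\prod_{i\in S}C_i$, has a Lebesgue density bounded at $\xi$ by
$$\prod_{i\in S}\frac{M}{\lambda^2}\exp\Big(-\frac{\beta\operatorname{dist}(\xi_i,C_i)^2}{\lambda^2}\Big).$$

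(iii) Almost surely, $(\sum_ie_i^2)^{1/2}\le\gamma H/3000$.

(iv) Almost surely, every point of $N$ has height at most $H/32$.

No independence or symmetry is assumed, and $N$ may be infinite. A flat grouping is nearly flat: take its rows as cores, $H=\lambda$, $N=\emptyset$ and $\gamma$ small enough. Then every $e_i$ vanishes, so (ii) holds for all $M$ and $\beta$.

For $Z\in\mathcal S_2$, let $Z^+$ consist of the finitely many points of height greater than $H/8$, and let $Z^-$ be the rest. In particular, $D^+=X$ and $D^-=N$.

In Sections 3 and 4 we rescale so that $\lambda=1$, except in the statements of Theorems 8 and 9. Put
$$a=1-\gamma,\qquad r=\frac\gamma{16},\qquad\kappa=\frac\gamma{1000},\qquad\alpha=\frac{\kappa^2r^2}8,\qquad d_{ik}=\operatorname{dist}(C_i,C_k).$$
Note that $a+2r=1-7\gamma/8$. Let $Q_i$ be the closed $r$-neighborhood of the convex hull of $C_i$, and let $Q=\prod_iQ_i$. Each $Q_i$ has diameter at most $1$, and $h\ge15H/16$ on it.

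**Lemma 4.** *Let $i\ne k$.*

*(a) Let $m$ and $v$ be the mean and variance of a probability measure on $C_k$, and let $\|y-m\|\le r$. Then $\rho_k(x)=(\|x-y\|^2+v)^{1/2}$ is $1$-Lipschitz, at most $a+r$ on $C_k$, and at least $d_{ik}-r$ on $C_i$.*

*(b) If $y\in Q_k$ and $y'\in Q_i$, then $d_{ik}/3\le\|y-y'\|\le3d_{ik}$.*

*Proof.* (a) If $y=m$, then $\rho_k(x)^2$ is the mean squared distance from $x$ to a random point of $C_k$. Moving $y$ by at most $r$ changes $\rho_k$ by at most $r$.

(b) The upper bound follows from $\|y-y'\|\le d_{ik}+2$. For the lower bound, $y$ and $y'$ are within $r$ of the means $m,m'$ of measures on $C_k$ and $C_i$. By Jung's theorem each core lies in a disk of radius $1/\sqrt3$, so their variances $v,v'$ are at most $1/3$. Independent samples give $\|m-m'\|^2+v+v'\ge d_{ik}^2$. Hence $\|y-y'\|\ge d_{ik}/\sqrt3-2r\ge d_{ik}/3$. ∎

### 3.1 Paths and Contours

We describe mismatches by two kinds of connected object, each with a support $S\subseteq\{1,\dots,K\}$ and an energy $\mathcal E$.

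- A *path* is a sequence $(i_1,\dots,i_n)$ of $n\ge1$ distinct indices. Its support is the set of these indices, and $\mathcal E=1+\sum_{j<n}d_{i_ji_{j+1}}^2$.
- A *contour* is a triple $(S,\pi,\pi')$, where $\pi\ne\pi'$ are permutations of $S$ that generate a transitive group. Its energy is $\mathcal E=\sum_{k\in S}(d_{k,\pi(k)}^2+d_{k,\pi'(k)}^2)$.

In both cases $\mathcal E\ge|S|$. For a path or contour $\omega$, put $q_\omega=\sum_{i\in S}e_i^2$, and call $\omega$ *active* if $q_\omega\ge\alpha\mathcal E$. Set $\Lambda_\omega=11q_\omega/\alpha$ if $\omega$ is active, and $\Lambda_\omega=0$ otherwise. For a contour and $Y=(y_k)\in Q$, put
$$J_\omega(Y)=2\sum_{k\in S}\langle X_{\pi'(k)}-X_{\pi(k)},\,y_k\rangle.$$
With the convention $\max\emptyset=0$, define
$$\begin{aligned}
V_k&=\max\{\Lambda_\omega:\omega\text{ is a path starting at }k\},\\
U_k^Y(s)&=\max\{\Lambda_\omega:\omega\text{ is a contour with }k\in S\text{ and }|J_\omega(Y)|\le s\Lambda_\omega\}.
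\end{aligned}$$
The function $U_k^Y$ is nondecreasing. The next lemma is the only place where condition (ii) is used.

**Lemma 5.** *There is an absolute constant $b_0$ with the following property. If $\alpha\beta\ge b_0\log M$ and $\delta=e^{-\alpha\beta/8}$, then for all $k$, $Y\in Q$ and $s\ge0$,*
$$\mathbb EV_k\le\mathbb EV_k^2\le\delta,\qquad\mathbb EU_k^Y(s)\le\mathbb EU_k^Y(s)^2\le\delta s.$$

*Proof.* Nonzero values of $\Lambda_\omega$ exceed $1$, so it suffices to bound the second moments. Put $b=\alpha\beta/2$. For $b_0$ large we have $(\beta-1)\alpha-\log(8M)\ge b$.

A core lies in a unit square of any prescribed orientation. Hence the integral of $e^{-\operatorname{dist}(\cdot,C_i)^2}$ is at most $(1+\sqrt\pi)^2\le8$ over the plane, and at most $(1+\sqrt\pi)\ell$ over a strip of width $\ell$.

Let $n\ge1$. On the event $q_\omega\ge n\alpha\mathcal E$, the density bound (ii) applies, and $e^{-\beta q_\omega}\le e^{-(\beta-1)n\alpha\mathcal E}e^{-q_\omega}$. Therefore
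$$\mathbb P(q_\omega\ge n\alpha\mathcal E)\le(8M)^{|S|}e^{-(\beta-1)n\alpha\mathcal E}\le e^{-bn\mathcal E}.$$

For a contour, $J_\omega(Y)$ is linear in $X$, and $X_j$ has coefficient $2(y_{\pi'^{-1}(j)}-y_{\pi^{-1}(j)})$. By Lemma 4(b), this has norm at least $2/3$ for some $j$. With the other coordinates fixed, the condition $|J_\omega(Y)|\le t$ confines $X_j$ to a strip of width at most $3t$. The same integration gives
$$\mathbb P\big(q_\omega\ge n\alpha\mathcal E,\ |J_\omega(Y)|\le t\big)\le2te^{-bn\mathcal E}.$$

When $n\alpha\mathcal E\le q_\omega<(n+1)\alpha\mathcal E$, we have $\Lambda_\omega\le22n\mathcal E$. Summing over $n$ gives, for $b_0$ large,
$$\begin{aligned}
\mathbb E\Lambda_\omega^2&\le\sum_{n\ge1}(22n\mathcal E)^2e^{-bn\mathcal E}\le e^{-b\mathcal E/2},\\
\mathbb E\big[\Lambda_\omega^2\mathbf 1_{|J_\omega(Y)|\le s\Lambda_\omega}\big]&\le2s\sum_{n\ge1}(22n\mathcal E)^3e^{-bn\mathcal E}\le se^{-b\mathcal E/2}.
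\end{aligned}\tag{1}$$

It remains to sum over $\omega$. Packing disks of radius $1/2$ shows that at most $(2R+3)^2$ indices $j$ satisfy $d_{ij}\le R$. So there is an absolute constant $t_0$ with $\sum_je^{-t_0d_{ij}^2}\le2$ for every $i$.

A contour containing $k$ can be explored as follows. Start a list with $k$. Process its entries $i$ in order, revealing $\pi(i)$ and $\pi'(i)$ and appending any new index. By transitivity the list exhausts $S$. Thus a contour with $|S|=n$ is determined by $2n$ successive choices, and the sum of $e^{-t_0\mathcal E}$ over these contours is at most $4^n$. The corresponding sum for paths starting at $k$ is at most $2^{n-1}$.

For either family, $\mathcal E\ge|S|$ now gives $\sum_\omega e^{-(t_0+3)\mathcal E}\le\sum_{n\ge1}(4e^{-3})^n\le1$. If $b/4\ge t_0+3$, then $\sum_\omega e^{-b\mathcal E/2}\le e^{-b/4}=\delta$. Bound each maximum by a sum and apply (1). ∎

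### 3.2 Competitors Near the Cores

For $Y\in(\mathbb R^2)^K$, let
$$w(X,Y)=\min_\pi\sum_k\|X_{\pi(k)}-y_k\|^2,$$
where $\pi$ ranges over all permutations. The *alignment of $X$ to $Y$* is $A=(X_{\pi(k)})_k$, where $\pi$ is the first minimizer in a fixed ordering.

**Proposition 6.** *Let $Y,Y'\in Q$, let $A$ be the alignment of $X$ to $Y$, and put $s_k=\|y_k'-y_k\|$. Then*
$$w(X,Y')\ge\|A-Y'\|^2-\sum_ks_kU_k^Y(s_k).$$

*Proof.* Let $\pi$ and $\pi'$ be the chosen minimizers for $Y$ and $Y'$. Let $S$ be any $\pi$-invariant set, and let $S_0$ be the set of its elements moved by $\pi$. Since $y_k\in Q_k$, we may choose $\rho_k$ as in Lemma 4(a) with $y=y_k$. Replacing $\pi$ by the identity on $S_0$ cannot lower the cost, so
$$\sum_{k\in S_0}\rho_k(X_{\pi(k)})^2\le\sum_{k\in S_0}\rho_k(X_k)^2.$$
For $k\in S_0$ we have $d_{k,\pi(k)}\le\rho_k(X_{\pi(k)})+r+e_{\pi(k)}$ and $\rho_k(X_k)\le a+r+e_k$. Minkowski's inequality gives
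$$\Big(\sum_{S_0}d_{k,\pi(k)}^2\Big)^{1/2}\le(a+2r)|S_0|^{1/2}+2\Big(\sum_Se_k^2\Big)^{1/2}.$$
Since $d_{k,\pi(k)}\ge1$ on $S_0$, it follows that
$$\sum_{k\in S}d_{k,\pi(k)}^2\le\Big(\frac{16}{7\gamma}\Big)^2\sum_{k\in S}e_k^2.\tag{2}$$
The same holds for $\pi'$.

Consider the orbits of the group generated by $\pi$ and $\pi'$. Each orbit on which they differ defines a contour $\omega$, and
$$\|A-Y'\|^2-w(X,Y')=\sum_\omega J_\omega(Y').$$
By (2), $\mathcal E\le11q_\omega/\gamma^2$, so each such contour is active. Either permutation may be replaced by the other on one orbit, so optimality gives $J_\omega(Y)\le0\le J_\omega(Y')$.

Using $\|X_j-X_k\|\le3d_{jk}+e_j+e_k$, we find
$$2\sum_{k\in S}\|X_{\pi'(k)}-X_{\pi(k)}\|\le6\mathcal E+8\sum_{k\in S}e_k\le10\mathcal E+4q_\omega\le\Lambda_\omega.$$
Choose $k\in S$ maximizing $s_k$. Then $J_\omega(Y')-J_\omega(Y)\le s_k\Lambda_\omega$, so both $|J_\omega(Y)|$ and $J_\omega(Y')$ are at most $s_k\Lambda_\omega$. Hence $J_\omega(Y')\le s_kU_k^Y(s_k)$. The orbits are disjoint, and summing proves the claim. ∎

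### 3.3 Arbitrary Competitors

A candidate mean may omit some clusters, duplicate others, or have points elsewhere. We now compare it with an element of $Q$. The statement does not use (ii), so it also applies to empirical distributions.

**Proposition 7.** *Assume (i), (iii) and (iv). For every $Z\in\mathcal S_2$ there is $Y\in Q$ such that*
$$F_D(Z)\ge\mathbb E\,w(X,Y)+F_N(Z^-)+\kappa\,\mathrm W_2^2(Z^+,Y)-\sum_k(\mathbb EV_k-\kappa r^2)_+.$$

*Proof.* **Step 1: separating the low points.** For a partial matching $\phi$ from the indices of $X$ to $Z^+$, define a reduced cost $c(\phi)$. A matched pair pays its squared distance, an unmatched $X_i$ pays $(h(X_i)-H/4)^2$, and an unmatched $z\in Z^+$ pays $(h(z)-H/16)^2$.

Given a partial matching between $D$ and $Z$, break every pair joining $X$ to $Z^-$ or $Z^+$ to $N$. Such a pair $(p,p')$ satisfies $h(p')\le\theta$ and $h(p)\ge2\theta$, with $\theta=H/8$ or $\theta=H/32$ respectively. Thus
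$$\|p-p'\|^2-h(p')^2\ge h(p)(h(p)-2\theta)\ge(h(p)-2\theta)^2.$$
Consequently,
$$\mathrm W_2^2(D,Z)\ge\mathrm W_2^2(N,Z^-)+\min_\phi c(\phi).\tag{3}$$
From now on, $\phi$ is the first minimizer in a fixed ordering of the finitely many possibilities.

**Step 2: constructing $Y$.** Let $x_i$ be a measurably chosen nearest point of $C_i$ to $X_i$, with mean $m_i$ and variance $v_i$. If $Z$ has a point within $r$ of $m_i$, choose one such point $y_i$ and call $i$ *occupied*. Otherwise put $y_i=m_i$ and call $i$ *vacant*. This defines a deterministic $Y\in Q$. The chosen points of $Z$ are distinct by Lemma 4(b), and they lie in $Z^+$. Call the other points of $Z^+$ *extra*.

Draw an arrow $i\to k$ when $k$ is occupied and $\phi(i)=y_k$. The indices split into directed cycles, including loops, and maximal paths $P=(i_1,\dots,i_n)$. Every vacant index starts a path.

For each path, put $\eta_P=0$ if $i_1$ is vacant. Otherwise $y_{i_1}$ is unmatched, and we put
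$$\eta_P=(h(y_{i_1})-H/16)^2\ge(7H/8)^2.$$
Put $\ell_P(p)=\|p-z\|^2$ if $\phi(i_n)$ is an extra point $z$, and $\ell_P(p)=(h(p)-H/4)^2$ if $i_n$ is unmatched. For $\xi\in(\mathbb R^2)^K$, define
$$g_P(\xi)=\eta_P+\sum_{i\to k\text{ in }P}\|\xi_i-y_k\|^2+\ell_P(\xi_{i_n})-\sum_{i\in P}\|\xi_i-y_i\|^2.$$
Let $g(\xi)$ be $\sum_Pg_P(\xi)$ plus the reduced cost of the unmatched extra points. Keeping $\phi$ on the cycles and using the identity on the paths gives a permutation, so
$$c(\phi)\ge w(X,Y)+g(X).\tag{4}$$

Put $T_P=g_P(Y)$ and $T=g(Y)$, which are sums of nonnegative terms. We claim that
$$T\ge\tfrac14\mathrm W_2^2(Z^+,Y),\qquad\text{and}\qquad T_P\ge r^2\max\{1,\mathcal E(P)/2\}\ \text{ if }i_1\text{ is vacant}.\tag{5}$$
For the first bound, match $y_i$ to itself on cycles, and to $\phi(i)$, when defined, on paths. Each reduced cost appearing in $T$ is at least a quarter of the corresponding squared height. For the second bound, Lemma 4(b) gives $T_P\ge(\mathcal E(P)-1)/9$ when $n\ge2$. When $n=1$, vacancy gives $T_P=\ell_P(m_{i_1})\ge r^2$.

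**Step 3: the estimate on the cores.** With $x=(x_1,\dots,x_K)$, we show that
$$\mathbb E\,g(x)\ge10\kappa\,\mathbb ET.\tag{6}$$
Primes denote an independent copy. Put
$$u_i=\tfrac12\big(\|x_i-m_i\|^2+v_i\big)=\tfrac12\mathbb E\big[\|x_i-x_i'\|^2\mid X\big].$$
Then $u_i\le a^2/2$ and $\mathbb Eu_i=v_i$. Define $\rho_i$ from $y_i$ and $v_i$ as in Lemma 4(a). Since $\rho_i(x_i)\le\sqrt{2u_i}+r$,
$$\rho_i(x_i)^2-u_i\le(a+r)^2-a^2/2\le1/2.\tag{7}$$
Inserting a telescoping sum, we write
$$g_P(x)=\big[\eta_P+u_{i_1}-\|x_{i_1}-y_{i_1}\|^2\big]+\sum_{i\to k\text{ in }P}\big[\rho_k(x_i)^2-\rho_k(x_k)^2+u_k-u_i\big]+\big[\ell_P(x_{i_n})-u_{i_n}\big].$$

*Initial terms.* If $i_1$ is occupied, (7) shows that the first bracket is at least $\eta_P-1/2\ge\eta_P/3$. If $i_1$ is vacant, it equals $v_{i_1}-u_{i_1}$. Each vacant index contributes this term exactly once for every outcome, so these terms have mean zero.

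*Arrows.* By (7) and Lemma 4, the bracket of $i\to k$ is at least
$$(d_{ik}-r)^2-(a+r)^2=(d_{ik}-a-2r)(d_{ik}+a)\ge\tfrac{7\gamma}8d_{ik}^2\ge\tfrac\gamma{11}\|y_i-y_k\|^2.$$

*Unmatched final indices.* Put $\tau=h(x_{i_n})-H/4\ge3/4$. The last bracket is at least $\tau^2-1/2\ge\tau^2/9$. Also $\ell_P(y_{i_n})\le(\tau+1)^2\le49\tau^2/9$. So the bracket is at least $\ell_P(y_{i_n})/49$.

*Extra points.* Fix an extra point $z$. Let $I$ be the random index matched to $z$, with $I=0$ if there is none. Let $x_0=m_0$ be the point of height $H/16$ on the perpendicular from $z$ to the diagonal, and put $u_0=0$. The contribution of $z$, through a last bracket or through its reduced cost, is $\|x_I-z\|^2-u_I$. With $\Delta=\|x_I-x'_{I'}\|$,
$$\mathbb E\big[\|x_I-z\|^2-u_I\big]=\|z-\mathbb Ex_I\|^2+\mathbb E\Big[\tfrac12\Delta^2-\tfrac14\|x_I-x_I'\|^2-\tfrac14\|x_{I'}-x'_{I'}\|^2\Big].$$
The last integrand vanishes when $I=I'$. If $I$ and $I'$ are distinct and nonzero, then $\Delta\ge1$ and the subtracted terms total at most $a^2/2$. If exactly one is zero, then $\Delta\ge15/16$ and they total at most $a^2/4$. In both cases the integrand is at least $\gamma\Delta^2/2$. With $R=\mathbb E[\Delta^2\mathbf 1_{I\ne I'}]$, we obtain
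$$\mathbb E\big[\|x_I-z\|^2-u_I\big]\ge\|z-\mathbb Ex_I\|^2+\gamma R/2.$$

Exchanging the two copies shows that $\mathbb E[(x_I-x_I')\mathbf 1_{I=I'}]=0$. As $\mathbb Em_I=\mathbb Ex'_I$, this gives
$$\|\mathbb Ex_I-\mathbb Em_I\|^2\le\mathbb P(I\ne I')\le5R/4.$$
Moreover, $\|m_I-m_{I'}\|\le3\Delta\mathbf 1_{I\ne I'}$. Hence
$$\mathbb E\|m_I-z\|^2=\|z-\mathbb Em_I\|^2+\tfrac12\mathbb E\|m_I-m_{I'}\|^2\le2\|z-\mathbb Ex_I\|^2+7R.$$
The expected contribution of $z$ is therefore at least $\frac\gamma{14}\mathbb E\|m_I-z\|^2$.

Together, these estimates give $\mathbb E\,g(x)\ge\frac\gamma{49}\mathbb E\tilde T$. Here $\tilde T$ is obtained from $T$ by replacing each final term $\|y_{i_n}-z\|^2$ by $\|m_{i_n}-z\|^2$. The former is at most twice the latter plus $2r^2$. They differ only when $i_n$ is occupied. In that case $P$ has an arrow or $\eta_P>0$, which contributes at least $1/9\ge2r^2$. Thus $T\le2\tilde T$, and (6) follows.

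**Step 4: leaving the cores.** Let $i\in P$. If $i$ is matched, then $g_P$ is affine in $\xi_i$, with gradient of norm $2\|y_i-\phi(i)\|$. If $i$ is unmatched, then on the segment from $x_i$ to $X_i$ this gradient has norm at most
$$2(h(y_i)-H/4)+4(1+e_i)\le8(h(y_i)-H/4).$$
Here we used $h(y_i)-H/4\ge11H/16$ and $1+e_i\le1.01H$. By the Cauchy–Schwarz inequality,
$$g_P(X)\ge g_P(x)-8\sqrt{q_PT_P}\ge g_P(x)-4\kappa T_P-4q_P/\kappa.$$

There are three cases for the last term.

- If $i_1$ is occupied, (iii) gives $4q_P/\kappa\le4\kappa H^2/9\le\kappa T_P$.
- If $i_1$ is vacant and $P$ is inactive, (5) gives $4q_P/\kappa\le\kappa r^2\mathcal E(P)/2\le\kappa T_P$.
- If $i_1$ is vacant and $P$ is active, then $4q_P/\kappa\le\Lambda_P\le V_{i_1}$.

Summing over paths and using (6),
$$\mathbb E\,g(X)\ge5\kappa\,\mathbb ET-\sum_{k\text{ vacant}}\mathbb EV_k.$$
By (5), $4T\ge\mathrm W_2^2(Z^+,Y)$, and $T$ is at least $r^2$ times the number of vacant indices. Hence
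$$\mathbb E\,g(X)\ge\kappa\,\mathrm W_2^2(Z^+,Y)-\sum_{k\text{ vacant}}(\mathbb EV_k-\kappa r^2).$$
Combining this with (3) and (4) completes the proof. ∎

### 3.4 Uniqueness

**Theorem 8.** *For every $\gamma\in(0,1]$ there is a constant $\beta_\gamma$, depending only on $\gamma$, with the following property. Let $X$ be a nearly flat grouping of $D=X\cup N$ with $\beta\ge\beta_\gamma\log M$. Then $X$ has a unique Fréchet mean $D_\star$, which has exactly $K$ points. With $\sigma^2=F_X(D_\star)$, every $Z\in\mathcal S_2$ satisfies*
$$F_D(Z)\ge\sigma^2+F_N(Z^-)+\frac\gamma{2000}\,\mathrm W_2^2(Z^+,D_\star).\tag{8}$$
*The Fréchet means of $D$ are exactly the diagrams $D_\star\cup N_\star$, where $N_\star$ is a Fréchet mean of $N$.*

*Proof.* Choose $\beta_\gamma$ so that Lemma 5 applies and $\delta\le\kappa r^2/2$. The last sum in Proposition 7 then vanishes.

Let $Y$ minimize the continuous function $f=\mathbb E\,w(X,\cdot)$ on the compact set $Q$. Proposition 7, applied to $X$ alone, gives $F_X\ge f(Y)$ on $\mathcal S_2$. Since also $F_X(Y)\le f(Y)$, the diagram $D_\star:=Y$ is a Fréchet mean of $X$, and $\sigma^2=f(Y)$.

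Let $A$ be the alignment of $X$ to $Y$. Then $\sigma^2\le F_X(\mathbb EA)\le\mathbb E\|A-\mathbb EA\|^2=\sigma^2-\|\mathbb EA-Y\|^2$. Together with $F_X(Y)=f(Y)$, this shows that
$$\mathbb EA=Y,\qquad\mathbb E\|A-Y\|^2=\sigma^2,\qquad\mathrm W_2(A,Y)=\|A-Y\|\ \text{ almost surely}.\tag{9}$$
By Proposition 6 and Lemma 5, every $Y'\in Q$ satisfies
$$f(Y')\ge\sigma^2+(1-\delta)\|Y'-Y\|^2.$$
Given $Z$, take $Y'$ from Proposition 7. Then
$$F_D(Z)\ge\sigma^2+F_N(Z^-)+\kappa\,\mathrm W_2^2(Z^+,Y')+(1-\delta)\|Y'-Y\|^2,$$
and the triangle inequality gives (8).

Matching the two parts separately gives $F_D(D_\star\cup Z')\le\sigma^2+F_N(Z')$ for every $Z'\in\mathcal S_2$. With (8), this proves $\inf F_D=\sigma^2+\inf F_N$ and the description of the minimizers. Taking $N=\emptyset$ gives uniqueness for $X$. ∎

When $N=\emptyset$, inequality (8) implies the variance inequality
$$F_D(Z)-F_D(D_\star)\ge\frac{\gamma}{2000}\,\mathrm W_2^2(Z,D_\star)\qquad\text{for all }Z\in\mathcal S_2.$$
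In general, the theorem says that truncation at height $H/8$ commutes with taking Fréchet means. Uniqueness below that height cannot be expected, because $N$ may itself have several means.

For a flat grouping, (2) forces $A=X$. Hence $D_\star=\mathbb EX=\mathrm{mean}(G)$, which recovers the first part of Theorem 2.

## 4 Convergence of Empirical Fréchet Means

An empirical distribution need not satisfy (ii). However, Propositions 6 and 7 still apply to it, and their error terms are sums over single clusters.

**Theorem 9.** *After increasing $\beta_\gamma$, there is $c_\gamma>0$ depending only on $\gamma$ such that the following holds under the hypotheses of Theorem 8. For any $B\ge1$, let $\bar D$ be any measurably chosen Fréchet mean of $B$ independent copies of $D$. Then*
$$\Big|\mathbb E\,\mathrm W_2^2(\bar D^+,D_\star)-\frac{\sigma^2}B\Big|\le e^{-c_\gamma\beta}\,\frac{K\lambda^2}B.$$

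*Proof.* Keep $Y$ and $A$ from the preceding proof, and write $U_k=U_k^Y$. Bars over vectors and numbers denote sample averages. Let $\hat F_D$ and $\hat F_N$ be the empirical Fréchet functions. Optimality of $\bar D$ gives
$$\hat F_D(\bar D)\le\hat F_D(\bar A\cup\bar D^-)\le\overline{\|A-\bar A\|^2}+\hat F_N(\bar D^-).$$
Apply Proposition 7 to the empirical distribution with $Z=\bar D$, obtaining $Y'\in Q$. Then apply Proposition 6 to each sample. Comparing with the upper bound yields
$$\kappa\,\mathrm W_2^2(\bar D^+,Y')+\|Y'-\bar A\|^2\le\sum_ks_k\bar U_k(s_k)+\Xi,\tag{10}$$
where $s_k=\|y_k'-y_k\|\le1$ and $\Xi=\sum_k(\bar V_k-\kappa r^2)_+$.

We have $\mathbb EV_k\le\kappa r^2/2$, and $(t-c)_+\le t^2/(4c)$ for $c>0$. Lemma 5 therefore gives $\mathbb E\,\Xi\le\delta K/(2\kappa r^2B)$.

Define $\Phi_k\ge0$ by
$$\Phi_k^2=\sum_{n\ge0}\big(\bar U_k(2^{-n})-\mathbb EU_k(2^{-n})\big)^2.$$
Lemma 5 gives $\mathbb E\Phi_k^2\le2\delta/B$. By monotonicity, $\bar U_k(s)\le2\delta s+\Phi_k$ for all $s\in(0,1]$. Hence
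$$\sum_ks_k\bar U_k(s_k)\le3\sqrt\delta\,\|Y'-Y\|^2+\frac1{4\sqrt\delta}\sum_k\Phi_k^2.$$
Now use $\|Y'-Y\|^2\le2\|Y'-\bar A\|^2+2\|\bar A-Y\|^2$ and $6\sqrt\delta\le1/2$ in (10). This gives
$$\frac\kappa2\,\mathrm W_2^2(\bar D^+,\bar A)\le6\sqrt\delta\,\|\bar A-Y\|^2+\frac1{4\sqrt\delta}\sum_k\Phi_k^2+\Xi.$$

By (9), $\mathbb E\|\bar A-Y\|^2=\sigma^2/B$. The one-point path $(k)$ shows that $e_k^2\le\alpha+V_k$, so $\sigma^2\le\sum_k\mathbb E(1+e_k)^2\le3K$. Consequently,
$$\mathbb E\,\mathrm W_2^2(\bar D^+,\bar A)=O_\gamma\big(\sqrt\delta\,K/B\big).\tag{11}$$

Finally, fix a partial matching between the indices of $\xi\in\Omega^K$ and those of $Y$. The function $\|\xi-Y\|^2$ minus the cost of this matching is convex in $\xi$. By (9) it is nonpositive at every sampled alignment, and hence at $\bar A$. Thus $\mathrm W_2(\bar A,Y)=\|\bar A-Y\|$, and $\mathbb E\,\mathrm W_2^2(\bar A,Y)=\sigma^2/B\le3K/B$.

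By (11) and the triangle inequality in $L^2$, the difference in the statement is $O_\gamma(\delta^{1/4}K/B)$. For $\beta_\gamma$ large, this is at most $\delta^{1/8}K/B$. Take $c_\gamma=\alpha/64$. ∎

For a flat grouping we may let $\beta\to\infty$, which recovers the second part of Theorem 2 with equality.

## 5 Gaussian Perturbations of a Persistence Diagram

Let $p\in\Omega^K$ have mutual distances at least $\lambda$ and heights at least $H\ge\lambda$. Let $\xi$ be a centered Gaussian vector in $\mathbb R^{2K}$ whose covariance has all eigenvalues in $[\varepsilon^2/4,\varepsilon^2]$. Let $X$ be $p+\xi$ conditioned on $\|\xi\|\le H/3000$. Let $N$ be any random diagram with finite Fréchet function that satisfies (iv).

**Corollary 10.** *There is an absolute constant $c>0$ such that, if $\varepsilon\le c\min\{\lambda,H/\sqrt K\}$, then Theorems 8 and 9 apply to $X\cup N$ with $\gamma=1$ and $\beta=\lambda^2/(2\varepsilon^2)$. If the points of $p$ lie in a square of side $H$, then $\varepsilon\le c\lambda/3$ suffices, for every $K$.*

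*Proof.* Take $C_i=\{p_i\}$. Since $\mathbb E\|\xi\|^2\le2K\varepsilon^2\le2c^2H^2$, the conditioning event has probability at least $1/2$ when $c$ is small. Principal submatrices of the covariance obey the same eigenvalue bounds. So the conditioned density of $(\xi_i)_{i\in S}$ is at most
$$2\Big(\frac2{\pi\varepsilon^2}\Big)^{|S|}\exp\Big(-\sum_{i\in S}\frac{\|\xi_i\|^2}{2\varepsilon^2}\Big).$$
Thus (ii) holds with $M=3\beta$, and $\beta\ge\beta_1\log(3\beta)$ when $c$ is small. For the last statement, packing disks of radius $\lambda/2$ gives $\lambda\sqrt K\le3H$. ∎

To compare with flatness, let $p$ be a square grid of mesh $\lambda$, with $H=\lambda\sqrt K$ and covariance $\varepsilon^2I$. Draw two diagrams. The grid contains on the order of $K$ disjoint neighboring pairs. Before conditioning, swapping such a pair lowers the cost of the labeled matching with probability at least $e^{-O(\lambda^2/\varepsilon^2)}$, independently across pairs. As $K\to\infty$, the labeling can therefore be flat, or even pairwise optimal, with probability bounded away from zero only if $\varepsilon=O(\lambda/\sqrt{\log K})$. Corollary 10 applies beyond this threshold.

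Its order cannot be improved, as the next example shows.

**Example 11.** Take $\lambda=1$, $K=2$ and $H$ large. Let $o$ have height $H+1$, let $f_1,f_2$ be orthonormal, and put $p=(o+f_1/2,\,o-f_1/2)$. Before conditioning, let $\xi_1$ and $\xi_2$ be independent, with covariance $\operatorname{diag}(\varepsilon^2/4,\varepsilon^2)$ in this frame.

Almost surely $\mathrm W_2(X,\{o,o\})\le H/2000$. So any $Z$ with $F_X(Z)\le F_X(\{o,o\})$ is within $H/1000$ of $\{o,o\}$. Such a $Z$ has two points near $o$, and matching an $X_i$ anywhere else costs more than $H^2/4$. It follows that all minimizers of $\mathbb E\,w(X,\cdot)$ are Fréchet means.

We have
$$w\big(X,(m+v,m-v)\big)=\|X_1-m\|^2+\|X_2-m\|^2+2\|v\|^2-2|\langle X_1-X_2,v\rangle|.$$
The minimizers are therefore $\{o\pm\psi(u)u/2\}$, where $u$ maximizes $\psi(u)=\mathbb E|\langle X_1-X_2,u\rangle|$ on the unit circle.

The difference $\psi(f_1)-\psi(f_2)$ is continuous in $\varepsilon$ and positive for small $\varepsilon$. It is negative at $\varepsilon=10$ for large $H$, since without conditioning $\psi(f_1)\le1+10/\sqrt\pi$ and $\psi(f_2)=20/\sqrt\pi$. Choose $\varepsilon<10$ at which it vanishes. If one coordinate axis maximizes $\psi$, so does the other. If a different line does, so does its reflection in the $f_1$-axis. In both cases the Fréchet mean is not unique.

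Thus the bound $c\lambda$ in Corollary 10 cannot be replaced by $10\lambda$. This distribution also has bounded density and bounded support. For some constant $c'$, it therefore satisfies (ii) with $M=e^{c'\beta}$ for every $\beta\ge1$. Hence the logarithmic dependence on $M$ in Theorem 8 is optimal as well.

## 6 Groupings that Meet the Diagonal

We return to finite diagrams $D_1,\dots,D_L$ and allow features to be missing from some of them. Let $t(x)$ be the coordinate of $x$ along the diagonal. Let $G$ have rows $G_i$ containing $s_i\ge1$ points. Put $v_i=0$ if $s_i=L$, and otherwise let $v_i$ be the variance of $t$ under the uniform distribution on these points. For $x\in G_i$ and $x'\in G_k$, define
$$\Gamma(x,x')=2h(x)h(x')-\begin{cases}\dfrac L{s_i}\,(t(x)-t(x'))^2,&i=k,\\[2mm](t(x)-t(x'))^2-v_i-v_k,&i\ne k.\end{cases}$$

**Definition 12.** The grouping $G$ is *weakly flat* if, for all $j<l$, the partial matching that it induces between $D_j$ and $D_l$ is the unique partial matching of maximal total $\Gamma$-weight.

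If every $s_i$ equals $L$, then $\Gamma(x,x')=h(x)^2+h(x')^2-\|x-x'\|^2$. The condition then says that $G$ induces the unique optimal matching between each pair of diagrams, a strict analogue of the alignment of Mixon et al. (2026). Flat groupings have this property, since each point of $D_j$ pays less than $\lambda^2$ within its row and more than $\lambda^2$ otherwise. The new case is that of incomplete rows.

**Theorem 13.** *If $G$ is weakly flat, then $\mathrm{mean}(G)$ is the unique Fréchet mean of $D_1,\dots,D_L$.*

*Proof.* A row $R$ of any grouping $G'$ contributes $\sum_Rh^2-(\sum_Rh)^2/L+\sum_R(t-\bar t)^2$ to $L\,\mathbb V(G')$, where $\bar t$ is the average of $t$ on $R$. This gives the following form of the variance expression of Cao and Monod (2022):
$$L^2\,\mathbb V(G')=(L-1)\sum_xh(x)^2-\sum_{R\in G'}\Psi(R),$$
where
$$\Psi(R)=\sum_{\{x,x'\}\subseteq R}\Big(2h(x)h(x')-\frac L{|R|}(t(x)-t(x'))^2\Big).$$

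Fix $R$ and put $n=|R|\le L$. Let each nonempty set $R\cap G_i$ have $n_i$ points, on which $t$ has mean $\tau_i$ and variance $\tilde v_i$. Decomposing the variance of $t$ on $R$ gives
$$\sum_{\{x,x'\}\subseteq R}\Gamma(x,x')-\Psi(R)=\Big(\frac Ln-1\Big)\sum_{i<k}n_in_k(\tau_i-\tau_k)^2+\sum_in_i\Big[L\tilde v_i\Big(1-\frac{n_i}{s_i}\Big)-(n-n_i)(\tilde v_i-v_i)\Big].$$
If $s_i=L$, the bracket equals $(L-n)\tilde v_i\ge0$. Otherwise $n_i\tilde v_i\le s_iv_i$, so $\tilde v_i-v_i\le\tilde v_i(1-n_i/s_i)$, and the bracket is again nonnegative.

Hence $\sum_{R\in G'}\Psi(R)$ is at most the total $\Gamma$-weight of the pairwise matchings induced by $G'$, with equality for $G'=G$. By weak flatness, this total is strictly largest at $G$. Thus $G$ is the unique minimizer of $\mathbb V$. ∎

The factor $L/s_i$ is sharp. For even $s\le L$, take $s/2$ copies of $\{x\}$, $s/2$ copies of $\{x'\}$ and $L-s$ empty diagrams, where $x$ and $x'$ both have height $h$. The grouping with one row is weakly flat exactly when $\|x-x'\|^2<2sh^2/L$. At equality, the proof shows that it is still optimal. Separating the copies of $x$ from those of $x'$ then gives the same variance and a different mean.

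## 7 Discussion

Uniqueness of the population mean does not require correct matchings. Under near flatness, it suffices that each individual cluster is rarely involved in a mismatch or a near-tie, even when a typical diagram contains many of them. The same estimates determine the risk of the empirical mean at every sample size.

Our constants have not been optimized, and the admissible Gaussian noise level is numerically very small. Example 11 establishes only its order. Condition (iii) keeps long chains of mismatches from sending a persistent point to the diagonal, and we do not know how far it can be relaxed. Our methods also treat overlapping clusters and missing features separately, and a criterion covering both at once remains open.
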